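# One Permutation for All Inputs: Worst-Case Guarantees for the Discrete Cosine Transform Hash

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Discrete Cosine Transform (DCT) hash fills a vector of length $U$ with $d$ copies of an $N$-dimensional input, permutes it at random, applies one DCT, and returns the indices of the $H$ smallest entries. The permutation is drawn only once. We ask whether it can be right for all inputs, including inputs chosen after it is known. For $d\ge2$ and $H\le U/2$, we prove that with high probability all pairs of zero-sum unit vectors with nonnegative cosine have the overlap predicted by the bivariate normal tail, up to a relative error $\eta$ and an additive error $O(\eta^{-8}N\log^3 d)$. An additive error of order $N$ is unavoidable for every injective linear projection. We also prove that two copies already spread out every zero-sum input: with high probability, the $L_1$ and $L_2$ norms of the output are equivalent up to a constant. This holds for every bounded orthonormal basis, and yields a Kashin splitting of a hyperplane by sums and differences of randomly paired basis vectors.

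**Index Terms**—DCT hashing, Kashin splitting, locality-sensitive hashing, random permutation, uniform Gaussian approximation.

## I. INTRODUCTION

A similarity index is built once and queried for a long time. Its random choices are fixed at the start, and later inputs may depend on them. A guarantee for a pair chosen in advance does not cover such inputs.

Kafai, Eshghi and Bhanu [1] index face descriptors with the DCT hash and model the overlap of two hash sets by a bivariate normal tail. They support this model with a central limit theorem for a fixed pair of inputs and a fixed number of output coordinates, as $U\to\infty$ with $N$ fixed. The hash itself uses the extreme values among all $U$ coordinates, and a single permutation serves every input.

We ask how many hashes, and how many copies of the input, that single permutation needs in order to work for all inputs at once. At constant accuracy, the number of hashes must be at least $N/2$, and $O(N\log^3d)$ hashes suffice. The number of copies need not grow with $N$.

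A direct union bound does not give this. An input with $k$ nonzero entries occupies only $kd$ random positions, so ordinary concentration gives failure probabilities like $e^{-ckd}$, against $\binom Nk$ possible supports. We instead reveal the positions one at a time and skip any that correlates strongly with a function of the partial output. By Bessel's inequality such positions are rare enough to pay for the choice of support. By orthogonality, the skipped terms have small total norm.

Section II reviews earlier work. Section III presents the guarantees, Section IV their limits, and Section V concludes. The longer proofs are in the Appendix. Table I lists the main symbols.

**TABLE I. Symbols**

| Symbol | Meaning |
|---|---|
| $N,\ U,\ H$ | input dimension ($N\ge2$), size of the hash universe, number of hashes |
| $d$ | number of copies, $\lfloor U/N\rfloor$ |
| $f_x,\ h(x)$ | transform and hash set of $x$ |
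| $N_1(s),\ N_2(s,s,\rho)$ | standard normal and bivariate normal distribution functions |
| $\lvert z\rvert$ | Euclidean norm of a vector |
| $\operatorname{avg},\ \langle\cdot,\cdot\rangle,\ \lVert\cdot\rVert_p$ | mean, inner product and norms for the uniform probability measure on the $U$ frequencies |
| $c,\ C$ | positive absolute constants, which may change from line to line |

## II. RELATED WORK AND CONTRIBUTIONS

### A. Related Work

The DCT hash originates with Eshghi and Rajaram [2]. Donaldson *et al.* [3] study thresholded Gaussian projections and propose a DCT variant. Andoni *et al.* [4] analyze the related cross-polytope hash, and Kennedy and Ward [5] give a provable fast version. These collision estimates concern pairs fixed in advance. Kapralov *et al.* [6] show how adaptive queries can defeat hashing in Hamming space. Recent analyses of structured rotations treat Gaussian marginals for a fixed input [7] and norm preservation under signed permutations [8].

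For a dense Gaussian matrix, estimates over all pairs follow from relative deviation bounds for VC classes [9]. These need independent rows, and the projection costs $UN$ operations.

The closest result for fast transforms is due to Cherapanamjeri and Nelson [10]. They approximate the Gaussian average of a Lipschitz function to additive error $\epsilon$, for all unit inputs, using $O(\epsilon^{-2}\log^5(N/\epsilon))$ randomized Hadamard blocks. Resolving a tail of mass $q=H/U$ from that bound takes $\epsilon\lesssim q$, and hence $H\gtrsim q^{-1}N\log^5N$. The fast binary embeddings of Dirksen *et al.* [11] also have additive error and lose powers of $\log N$.

Kashin [12] showed that $\mathbb R^U$ splits into two orthogonal halves on which the $L_1$ and $L_2$ norms are equivalent. Schechtman [13] obtained such splittings from random sign matrices. Indyk [14] embedded $\ell_2^N$ into $\ell_1$ with dimension and running time $N^{1+o(1)}$. Guédon *et al.* [15] split a bounded orthonormal system into two *subsets*, with distortion $\sqrt{\log U}(\log\log U)^{5/2}$. For subsets, an example of Bourgain discussed there shows that $\sqrt{\log U}$ cannot be removed.

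Our proofs borrow several ideas. We use Lindeberg's replacement method, Helmert's orthogonal contrasts, Freedman's martingale bound [16] and Maurey's covering argument. Conditioning scale by scale on the large coordinates follows [10]. Setting aside a few exceptional elements is in the spirit of Kleitman and Winston [17]. Treating nearly sparse vectors separately is standard in random matrix theory [18].

### B. Contributions

1) We prove the overlap formula for the unmodified DCT hash, simultaneously for all zero-sum pairs with nonnegative cosine (Theorem 1). For tail mass $q$ and constant accuracy, $H=O(N\log^3(1/q))$ suffices.

2) We prove a uniform Gaussian approximation for smooth test functions whose error does not depend on $N$ and shrinks in the tails (Theorem 2). It uses one transform and has no analogue of the factor $\log^5N$ in [10].

3) We show that the logarithm in [15] disappears when sums and differences of random *pairs* replace single basis vectors (Theorem 3).

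4) We show that $H<N/2$ fails for every injective linear projection (Theorem 4), and that random signs cannot replace the permutation (Proposition 1).

## III. TECHNICAL APPROACH

### A. The Hash Function

An *input* is a unit vector in $\mathbb R^N$ whose entries sum to zero, as in the theorem of [1]. For $1\le j\le U$, define functions of the frequency $\kappa\in\{0,\dots,U-1\}$ by

$$\chi_j(0)=1,\qquad \chi_j(\kappa)=\sqrt2\cos\frac{\pi(2j-1)\kappa}{2U}\quad(\kappa\ge1).$$

These are the rescaled columns of the DCT matrix, and they are orthonormal. A uniformly random permutation sends copy $m$ of coordinate $i$ to position $\Pi(i,m)$. The remaining $U-dN$ positions hold zeros. Up to a positive factor, the transformed vector is

$$f_x=\frac1{\sqrt d}\sum_{i=1}^N\sum_{m=1}^d x_i\,\chi_{\Pi(i,m)},\qquad\text{with }\|f_x\|_2=|x|.$$

The hash set $h(x)$ consists of the indices of the $H$ smallest values of $f_x$. Ties are broken arbitrarily.

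### B. The Overlap of All Pairs

Define $\tau$ by $N_1(\tau)=H/U$. The Gaussian model predicts the overlap $M(\rho)=U\,N_2(\tau,\tau,\rho)$ at cosine $\rho$.

**Theorem 1.** *Let $d\ge2$, $1\le H\le U/2$ and $0<\eta\le1$. With probability at least $1-4U^{-10}$, all inputs $x,y$ with $\rho=x\cdot y\ge0$ satisfy*

$$\bigl|\,|h(x)\cap h(y)|-M(\rho)\bigr|\le \eta M(\rho)+C\eta^{-8}N\log^3d. \tag{1}$$

We derive this from a statement about test functions. Call a $C^3$ function $\varphi:\mathbb R^2\to[0,\infty)$ *$L$-regular* if

$$|\partial_{e_1}\cdots\partial_{e_r}\varphi|\le L^r\sqrt\varphi\qquad\text{for } r=1,2,3\text{ and all unit vectors }e_i.$$

Let $g_\rho$ be a standard bivariate normal vector with correlation $\rho$.

**Theorem 2.** *Let $d\ge2$ and $L\ge1$, and fix an $L$-regular $\varphi$. With probability at least $1-U^{-10}$, all inputs $x,y$ satisfy*

$$\Bigl|\sqrt{\operatorname{avg}\varphi(f_x,f_y)}-\sqrt{\mathbb E\,\varphi(g_{x\cdot y})}\Bigr|\le C\,\frac{L\log d+L^3}{\sqrt d}. \tag{2}$$

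The proof is in the Appendix. The square roots make (2) useful for rare events. Any bounded function with three bounded derivatives becomes regular after adding a constant, so its averages are uniformly Gaussian to within $O(\log d/\sqrt d)$.

*Proof of Theorem 1.* It suffices to prove (1) with $C\eta M(\rho)$ in place of $\eta M(\rho)$, and then rescale $\eta$. Both the overlap and $M(\rho)$ lie in $[0,H]$. We may therefore assume $H\ge C_0\eta^{-8}N\log^3d$ for a large constant $C_0$. Then $q=H/U\ge1/d$, so $|\tau|\le\sqrt{2\log d}$. Put $\delta=\eta/(1+|\tau|)$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The function

$$\varphi_s(z)=\Bigl[\zeta\Bigl(\frac{z_1-s}\delta\Bigr)\zeta\Bigl(\frac{z_2-s}\delta\Bigr)\Bigr]^6$$

is $(C/\delta)$-regular. It lies between the indicators of $\{\max z_i\le s\}$ and $\{\max z_i\le s+\delta\}$.

Let $n(s)$ be the fraction of frequencies at which $\max(f_x,f_y)\le s$. Apply Theorem 2 to $\varphi_{s-\delta}$ and $\varphi_s$ for $s=\tau\pm2\delta$. For these two values of $s$ and all pairs,

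$$\sqrt{N_2(s-\delta,s-\delta,\rho)}-\epsilon\le\sqrt{n(s)}\le\sqrt{N_2(s+\delta,s+\delta,\rho)}+\epsilon, \tag{3}$$

where $\epsilon=C\eta^{-3}(\log d)^{3/2}/\sqrt d\le C\eta\sqrt{q/C_0}$.

First take $y=x$. Since $\tau\le0$, we have $(\log N_1)'\ge c(1+|\tau|)$ on $[\tau-1,\tau+1]$. Hence $\sqrt{N_1(\tau+\delta)}\ge(1+c\eta)\sqrt q$ and $\sqrt{N_1(\tau-\delta)}\le(1-c\eta)\sqrt q$. For large $C_0$, (3) gives $n(\tau-2\delta)<q<n(\tau+2\delta)$. So every input satisfies

$$\{f_x\le\tau-2\delta\}\subseteq h(x)\subseteq\{f_x\le\tau+2\delta\}.$$

For a general pair, the overlap therefore lies between $Un(\tau-2\delta)$ and $Un(\tau+2\delta)$.

The derivative of $N_2(s,s,\rho)$ in $s$ is $m(s)=2N_1'(s)N_1(\alpha s)$, where $\alpha=\sqrt{(1-\rho)/(1+\rho)}\in[0,1]$. We have $|(\log m)'(s)|\le C(1+|s|)$. Integrating $m$ over $[s-(1+|s|)^{-1},s]$ gives $m(s)\le C(1+|s|)N_2(s,s,\rho)$. Thus moving $s$ by at most $3\delta$ from $\tau$ changes $N_2(s,s,\rho)$ by a factor of at most $e^{C\eta}$.

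Squaring (3) now bounds the error by $C\eta M(\rho)+CU\epsilon^2/\eta$. The last term is at most $C\eta^{-7}N\log^3d$. ∎

### C. Two Copies

With one copy and $U=N$, some input has just one nonzero DCT coefficient. A second copy removes every such degeneracy.

**Theorem 3.** *Let $U=2N$, and let $\chi_1,\dots,\chi_U$ be any real orthonormal basis of the functions on $U$ points, with $|\chi_j|\le B$. Put*

$$f_x^\pm=\frac1{\sqrt2}\sum_{i=1}^Nx_i\bigl(\chi_{\Pi(i,1)}\pm\chi_{\Pi(i,2)}\bigr).$$

*There are $c_B,C_B>0$, depending only on $B$, such that with probability at least $1-C_BN^{-1/4}$,*

$$c_B|x|\le\|f_x^\pm\|_1\le\|f^\pm_x\|_2=|x|.$$

*This holds for all zero-sum $x$ with the sign $+$, and for all $x\in\mathbb R^N$ with the sign $-$.*

The proof is in the Appendix. The two ranges are orthogonal and have dimensions $N-1$ and $N$, so they form a Kashin splitting of a hyperplane. For the DCT, $f_x^+=f_x$. It follows that every input has a constant fraction of its coefficients above a constant in absolute value. The zero-sum condition is needed, because the DCT of a constant vector has one nonzero entry.

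## IV. LIMITS AND COMPARISONS

### A. Too Few Hashes

**Theorem 4.** *Replace $x\mapsto f_x$ by any injective linear map from the zero-sum subspace of $\mathbb R^N$ to $\mathbb R^U$. If $2H\le N-1$, there are inputs with cosine arbitrarily close to $1$ whose hash sets are disjoint.*

*Proof.* Regard the rows $p_1,\dots,p_U$ as vectors spanning the $(N-1)$-dimensional input space. There is a unit vector $x_0$ for which $\min_j p_j\cdot x_0$ is attained by at least $N-1$ distinct row vectors. If the convex hull of the rows is full-dimensional, take the inner normal of a facet. Otherwise take the normal of an affine hyperplane containing all the rows.

Let $J$ be the set of minimizing indices. Choose $z$ on which distinct row vectors take distinct values. For small $s>0$, the hash sets of $x_0+sz$ and $x_0-sz$ consist of $H$ indices in $J$ with the smallest and the largest values of $p_j\cdot z$, respectively.

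If these sets shared an index, at most $H-1$ values on $J$ would lie below its value and at most $H-1$ above. This gives at most $2H-1<N-1$ distinct values, a contradiction. Normalize the two vectors and let $s\to0$. ∎

Since $M(\rho)\to H$ as $\rho\to1$, taking $H=\lfloor(N-1)/2\rfloor$ shows that the additive term in (1) must be at least $(1-\eta)\lfloor(N-1)/2\rfloor$. The setting $N=2891$, $H=50$ of [1] falls under Theorem 4. Its good behavior on face data therefore cannot extend to all inputs.

### B. Comparison with Random Signs

**Proposition 1.** *Fix $d$, let $U=dN$, and multiply the repeated vector by independent random signs instead of permuting it. As $N\to\infty$, with probability tending to $1$ some input has $\|f_x\|_1=o(1)$.*

*Proof.* Divide the coordinates into runs of length $s=2\lfloor(\log_2N)/(4d)\rfloor$. Independently for each run, all its $ds$ signs are positive with probability at least $N^{-1/2}$. So such a run exists with probability tending to $1$. Let $x$ equal $s^{-1/2}$ on its first half, $-s^{-1/2}$ on its second half, and zero elsewhere.

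A sum of at most $s$ consecutive functions $\chi_j$ is bounded by $C\min(s,U/\kappa)$, so its $L_1$ norm is at most $C\log s$. Hence $\|f_x\|_1\le C\sqrt{d/s}\,\log s\to0$. ∎

Thus Theorems 2 and 3 both fail for random signs.

### C. Complexity

The error in (1) is at most $2\eta H$ once $H\ge C\eta^{-9}N\log^3d$. For fixed $\eta$ and a prescribed $q=H/U\le 1/2$, this allows $H=O(N\log^3(1/q))$. Hashing takes $O(U\log U)$ operations, which is $O(N\log N)$ when $q$ is also fixed.

## V. CONCLUSIONS

One random permutation and one DCT reproduce the Gaussian overlap law for all zero-sum pairs with nonnegative cosine, once the number of hashes exceeds $N$ by a factor polylogarithmic in $U/N$. With fewer than $N/2$ hashes, no injective linear projection does so. Two copies already give a Kashin subspace.

We have not closed the gap between $N$ and $N\log^3d$. The constants and the power of $\eta$ are not optimized, and they are too large to guide the choice of parameters in practice.

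## APPENDIX

We prove Theorems 2 and 3 first, and then the lemmas they use.

*Definitions:*

- For a positive semidefinite $2\times2$ matrix $\Sigma$, let $P_\Sigma\varphi(z)=\mathbb E\,\varphi(z+g)$, where $g\sim\mathcal N(0,\Sigma)$.
- $\|\Sigma\|$ is the operator norm, and $\partial_b$ is the derivative along the vector $b$.
- Lemma 1 rounds the entries of a vector and lists the pairs (index, rounded value) by decreasing magnitude. The first $k$ pairs form the *$k$-prefix*.

### A. Proof of Theorem 2

Put $\varepsilon=(L\log d+L^3)/\sqrt d$. By Lemma 2(a), both square roots in (2) are within $L$ of $\sqrt{\varphi(0)}$. We may therefore assume $L^2\le c\sqrt d$ for a small $c$.

**Step 1: Orthogonal increments.** Take inputs $x,y$ with Gram matrix $\Gamma$. Apply Lemma 1 to $z_i=(x_i,y_i)$ with $\gamma=1/d$, and let $w_1,\dots,w_N$ be the rounded values in list order. Replace each $w_i$ by $d$ copies of $w_i/\sqrt d$. This gives vectors $a_1,\dots,a_{dN}\in\mathbb R^2$ of nonincreasing length. Let $j_1,\dots,j_{dN}$ be their positions under $\Pi$.

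Let $R_t$ be the set of positions other than $j_1,\dots,j_{t-1}$, and let $n_t=|R_t|=U-t+1$. For a fixed list, $j_t$ is uniform on $R_t$ given the past. For $t\le T=(d-1)N$, put

$$\bar\chi_t=\frac1{n_t}\sum_{j\in R_t}\chi_j,\qquad u_t=\chi_{j_t}-\bar\chi_t,\qquad b_t=a_t+\frac{a_1+\dots+a_t}{U-t}.$$

Lemma 4 shows that the $u_t$ are orthogonal and that $\sum b_tu_t$ approximates $(f_x,f_y)$. It also gives $|b_t|\le C/\sqrt d$, so $L|b_t|\le1$.

Choose a symmetric matrix $\Sigma_0$ with entries in $d^{-1/2}\mathbb Z$ such that

$$0\preceq\Sigma_0-\sum_{t\le T}b_tb_t^{\mathsf T}\preceq Cd^{-1/2}I.$$

By Lemma 4, $\|\Sigma_0-\Gamma\|\le C/\sqrt d$. Only $Cd^{3/2}$ matrices $\Sigma_0$ can occur.

**Step 2: The process.** Start from $F_0=0$. Each step $t\le T$ is either *kept* or *skipped*, by a rule given below. A kept step sets

$$F_t=F_{t-1}+b_tu_t,\qquad\Sigma_t=\Sigma_{t-1}-b_tb_t^{\mathsf T}.$$

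A skipped step changes neither. Define

$$\Phi_t=\operatorname{avg}\,(P_{\Sigma_t}\varphi)(F_t),\qquad\Lambda=\sqrt{\Phi_0}+C_1\varepsilon.$$

The constant $C_1\ge1$ will be chosen in Step 4, and the constants before that choice do not depend on it. The process halts if $\Phi_t>2\Lambda^2$.

Consider a step $t$ before halting. Put

$$\psi=P_{\Sigma_{t-1}-b_tb_t^{\mathsf T}}\varphi,\qquad G=(\partial_{b_t}\psi)(F_{t-1}),\qquad G'=(\partial^2_{b_t}\psi)(F_{t-1}).$$

By Lemma 2(c), $\|\sqrt{\psi(F_{t-1})}\|_2\le C\Lambda$. By Lemma 2(b),

$$\|G\|_2\le CL|b_t|\Lambda,\qquad\|G'\|_2\le CL^2|b_t|^2\Lambda.$$

Define

$$\ell_t=\langle u_t,G\rangle+\tfrac12\langle\chi_{j_t}^2-1,G'\rangle.$$

Write $\mathbb E_t$ for expectation given $j_1,\dots,j_{t-1}$. The first term of $\ell_t$ has conditional mean zero. Bessel's inequality and Lemma 3 give

$$\mathbb E_t\ell_t^2\le v_t:=\frac{CL^2|b_t|^2\Lambda^2}{n_t},\qquad|\mathbb E_t\ell_t|\le\frac{CL^2|b_t|^2\Lambda}{\sqrt{n_t}}. \tag{4}$$

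We have $|u_t|\le3$, $\|u_t^2-\chi_{j_t}^2\|_2\le C\|\bar\chi_t\|_2=C/\sqrt{n_t}$, and $L|b_t|\le C\Lambda$. So Lemma 2(d) shows that a kept step satisfies

$$\Phi_t-\Phi_{t-1}=\ell_t+O\Bigl(\frac{L^2|b_t|^2\Lambda}{\sqrt{n_t}}+L^3|b_t|^3\Lambda\Bigr). \tag{5}$$

By Lemma 4, the error terms in (5) and the bounds on the means in (4) sum to at most $C\varepsilon\Lambda$. The same lemma gives

$$\sum_t v_t\le V:=\frac{CL^2\Lambda^2\log d}U.$$

For each power of two $k\le N$, let *block $k$* consist of the steps with $k\le\lceil t/d\rceil<2k$. Put

$$\mu_k=k\sqrt{k/N}\,\log d,\qquad\lambda_k=\sqrt{\mu_k/V},\qquad E_k=k\log d\,\log(eN/k).$$

A step in block $k$ is kept exactly when $|\ell_t|\le1/\lambda_k$. Let $\xi_t=\ell_t$ for a kept step. Let $\xi_t=0$ for a skipped step and after halting. Before halting, (4) gives

$$\Pr(\text{skip}\mid\text{past})\le\lambda_k^2v_t,\qquad|\mathbb E_t\xi_t|\le|\mathbb E_t\ell_t|+\lambda_kv_t. \tag{6}$$

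**Step 3: The union bound.** Up to the end of block $k$, the process depends on $x,y$ only through $\Sigma_0$ and the $\min(2k,N)$-prefix. By Lemma 1, these data take at most $e^{CE_k}$ values. Fix one value that arises from some pair, and let $A\ge5$.

The bounds on the skipping probabilities in block $k$ sum to at most $\mu_k$. By Chernoff's bound, the block has more than $Ak\log d$ skips with probability at most

$$\Bigl(\frac{e\mu_k}{Ak\log d}\Bigr)^{Ak\log d}\le e^{-AE_k/2}.$$

Next, $X_t=\xi_t-\mathbb E_t\xi_t$ satisfies $|X_t|\le2/\lambda_k$ and $\mathbb E_tX_t^2\le v_t$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the processes

$$\exp\Bigl(\pm\frac{\lambda_k}2\sum X_t-\frac{\lambda_k^2}4\sum v_t\Bigr)$$

are supermartingales within the block. By the maximal inequality, except with probability $2e^{-AE_k/2}$, all partial sums in the block satisfy

$$\Bigl|\sum X_t\Bigr|\le\lambda_kV+AE_k/\lambda_k. \tag{7}$$

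We have $E_k\ge\log d\,\log(eN)\ge c\log U$. Choose $A$ to be a large absolute constant. Then, with probability at least $1-U^{-10}$, the bound on skips and (7) hold for all blocks and all pairs. Assume this event from now on.

**Step 4: Conclusion.** The definitions give

$$\sum_k\Bigl(2\lambda_kV+\frac{AE_k}{\lambda_k}\Bigr)\le C\sqrt{VN\log d}\,\sum_k\Bigl(\frac kN\Bigr)^{1/4}\log\frac{eN}k\le\frac{CL\Lambda\log d}{\sqrt d},$$

because $k$ runs over powers of two. Together with (4)–(7), this yields $|\Phi_t-\Phi_0|\le C\varepsilon\Lambda$ up to and including any halting step.

Take $C_1$ at least as large as this constant $C$. Then $\Phi_t\le\Phi_0+\Lambda^2\le2\Lambda^2$, so the process never halts. Considering $\sqrt{\Phi_0}\ge\varepsilon$ and $\sqrt{\Phi_0}<\varepsilon$ separately, we obtain

$$\bigl|\sqrt{\Phi_T}-\sqrt{\Phi_0}\bigr|\le C\varepsilon. \tag{8}$$

In block $k$, Lemma 4 gives $|b_t|^2\le2|w_k|^2/d+C/U$. Monotonicity gives $\sum_kk|w_k|^2\le2\sum_{i=1}^N|w_i|^2\le4$, where $k$ runs over powers of two. Hence

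$$\sum_{t\text{ skipped}}|b_t|^2\le\sum_kAk\log d\,\Bigl(\frac{2|w_k|^2}d+\frac CU\Bigr)\le\frac{C\log d}d.$$

By orthogonality of the $u_t$, Lemma 4 and the choice of $\Sigma_0$,

$$\|(f_x,f_y)-F_T\|_2\le C\sqrt{\frac{\log d}d},\qquad\|\Sigma_T\|\le\frac C{\sqrt d}.$$

Lemma 2(a) and (c) now place $\sqrt{\operatorname{avg}\varphi(f_x,f_y)}$ within $C\varepsilon$ of $\sqrt{\Phi_T}$. Lemma 2(c) also places $\sqrt{\Phi_0}$ within $C\varepsilon$ of $\sqrt{P_\Gamma\varphi(0)}$. Combining these with (8) proves (2). ∎

### B. Proof of Theorem 3

Fix the sign $\sigma=\pm1$ and write $f_x$ for $f_x^\sigma$. Only the lower bound needs proof. We may assume that $|x|=1$ and that $N$ is large in terms of $B$. Let $k_0=\lfloor\beta N\rfloor$, where $\beta>0$ is a small absolute constant, and let $K=201B$.

**Step 1: Sparse vectors.** Suppose that $x$ has at most $k_0$ nonzero entries. No zero-sum condition is used in this step. Round $x$ by Lemma 1 with $\gamma=1/20$. The result $\tilde x$ satisfies $|x-\tilde x|\le1/10$ and $|\tilde x|\le 1$. Replace each value $w_i$ in its $k_0$-prefix by $w_i/\sqrt2$ and $\sigma w_i/\sqrt2$. This gives coefficients $a_t$ at positions $j_t$, for $t\le2k_0$.

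Start from $F_0=0$, and define

$$G_t=\operatorname{sign}(F_t)\,(|F_t|-K)_+,\qquad\theta_t^2=t^{-1}(t/N)^{1/10}.$$

Keep step $t$ if $|\langle\chi_{j_t},G_{t-1}\rangle|\le\theta_t$, and in that case add $a_t\chi_{j_t}$ to $F_{t-1}$. Otherwise skip it.

Always $\|G_t\|_2\le\|F_t\|_2\le1$. By Bessel's inequality, at most $\theta_t^{-2}$ positions cause a skip, and at least $N$ positions are available. So the conditional probability of a skip is at most $(t/N)^{9/10}$.

The first $2k$ steps depend on $x$ only through its $k$-prefix. By Lemma 1, the probability that some $k$-prefix has more than $3k/2$ skips is at most

$$\Bigl[C\frac Nk\log\frac{eN}k\Bigr]^k\,4^k\Bigl(\frac{2k}N\Bigr)^{27k/20}\le\Bigl(\frac kN\Bigr)^{k/4}$$

for $k\le k_0$ and small $\beta$. These bounds sum to at most $2N^{-1/4}$.

Outside this event, at least a quarter of the first $2k$ steps are kept, for every $k\le k_0$. Write $F$ and $G$ for the final functions. Since $a_t^2$ is nonincreasing, summation by parts gives $\|F\|_2^2\ge|\tilde x|^2/4$. Thus $\|F\|_2\ge0.45$.

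The function $\omega(s)=(|s|-K)_+^2$ satisfies

$$\omega(s+e)\le\omega(s)+e\,\omega'(s)+e^2\,\mathbf 1_{\{|s|>200B\}}\qquad(|e|\le B).$$

By Chebyshev's inequality, a kept step therefore increases $\|G_t\|_2^2=\operatorname{avg}\omega(F_t)$ by at most $2|a_t|\theta_t+a_t^2/200^2$. Also $\sum_t\theta_t^2\le10(2\beta)^{1/10}$. For small $\beta$, Cauchy–Schwarz gives $\|G\|_2\le0.01$.

Since $\langle f_{\tilde x},F\rangle=\|F\|_2^2$ and $|F-G|\le K$,

$$K\|f_x\|_1\ge\langle f_x,F-G\rangle\ge\|F\|_2^2-0.1\|F\|_2-0.01>\tfrac18.$$

Put $c_0=1/(8K)$. By homogeneity and the triangle inequality, every unit vector within $c_0/4$ of a $k_0$-sparse vector has $\|f_x\|_1\ge c_0/2$.

**Step 2: The remaining vectors.** Let $\mathcal K$ be the set of zero-sum unit vectors $v\in\mathbb R^U$ that are farther than $c_0/4$ from every $2k_0$-sparse vector and satisfy $\|\sum v_j\chi_j\|_1\le\delta$. Here $\delta>0$ will be chosen below. This set does not depend on $\Pi$.

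If a remaining $x$ has $\|f_x\|_1\le\delta$, then the coefficient vector of $f_x$ lies in both $\mathcal K$ and

$$W=\{v:\ v_{\Pi(i,2)}=\sigma v_{\Pi(i,1)}\text{ for all }i\}.$$

It suffices to show that $\mathcal K\cap W$ is empty with high probability.

Choose $0<\alpha\le\beta/2$ with $3\alpha+2\sqrt\alpha\le c_0/4$. We claim that for $v\in\mathcal K$ and any real $s$, more than $\alpha U$ entries satisfy $|v_j-s|>\alpha/\sqrt U$. Otherwise the zero-sum condition and Cauchy–Schwarz give $|s|\sqrt U\le2(\alpha+\sqrt\alpha)$. The entries close to $s$ then have norm at most $3\alpha+2\sqrt\alpha$. So $v$ is within $c_0/4$ of a $2k_0$-sparse vector, a contradiction.

Fix $v\in\mathcal K$ and reveal the first $n=\lfloor\alpha U/4\rfloor\ge\alpha U/8$ pairs. By the claim, each satisfies

$$|v_{\Pi(i,2)}-\sigma v_{\Pi(i,1)}|>\alpha/\sqrt U$$

with conditional probability at least $\alpha/2$. By Chernoff's bound, at least $\alpha n/4$ pairs do so, except with probability $e^{-\alpha^2U/128}$. In that case $\operatorname{dist}(v,W)>\alpha^2/8$.

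The ball $\{\|f\|_1\le\delta\}$ is the convex hull of $2U$ functions of $L_2$ norm $\delta\sqrt U$. By random sampling, each of its points is within $\delta\sqrt{U/m}$ of an average of $m$ of them. Take $m=\lceil256\,\delta^2U/\alpha^4\rceil$, so that this distance is at most $\alpha^2/16$. There are at most $\binom{2U+m}m$ averages, which is at most $e^{\alpha^2U/256}$ when $\delta$ is small in terms of $\alpha$.

Thus $\mathcal K$ has an $(\alpha^2/8)$-net of at most this size, with centers in $\mathcal K$. A union bound shows that $\mathcal K\cap W$ is empty, except with probability $e^{-\alpha^2U/256}$. The theorem follows with $c_B=\min(\delta,c_0/2)$. ∎

### C. Lemmas

**Lemma 1.** *Let $m\in\{1,2\}$ and $0<\gamma\le1/2$. There is a map $Q:\mathbb R^m\to\mathbb R^m$ with $|Q(z)|\le|z|$ and $|Q(z)-z|\le\gamma(|z|+N^{-1/2})$ that has the following property. Given $z_1,\dots,z_N$ with $\sum|z_i|^2\le2$, list the pairs $(i,Q(z_i))$ by decreasing $|Q(z_i)|$, breaking ties by index. For $1\le k\le N$, the number of possible $k$-prefixes is at most*

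$$\Bigl[C\gamma^{-m}\,\frac Nk\,\log\frac{eN}{\gamma k}\Bigr]^k.$$

*Proof.* Put $Q(z)=0$ if $|z|\le\gamma/\sqrt N$. Otherwise, if $2^s\le|z|<2^{s+1}$, round each coordinate toward zero to a multiple of $\gamma2^{s-1}$. Each $s$ contributes at most $C\gamma^{-m}$ values, all of length at least $2^{s-1}$. Summing over the range of $Q$ gives

$$Z:=\sum_w\frac1{1+k|w|^2}\le C\gamma^{-m}\log\frac{eN}{\gamma k}.$$

If $\sum_{i\le k}|w_i|^2\le2$, the arithmetic–geometric mean inequality gives $\prod_{i\le k}(1+k|w_i|^2)\le3^k$. So there are at most $(3Z)^k$ such tuples. A prefix is determined by its set of indices and the values assigned to them, and there are at most $(eN/k)^k$ index sets. ∎

**Lemma 2.** *Let $\varphi$ be $L$-regular. Then:*

*(a) $\sqrt\varphi$ is $(L/2)$-Lipschitz.*

*(b) $P_\Sigma\varphi$ is $L$-regular.*

*(c) $|\sqrt{P_\Sigma\varphi}-\sqrt{P_{\Sigma'}\varphi}|\le L^2\|\Sigma-\Sigma'\|$ pointwise.*

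*(d) For $|u|\le3$ and $b\in\mathbb R^2$,*

$$\varphi(z+ub)-P_{bb^{\mathsf T}}\varphi(z)=u\,\partial_b\varphi(z)+\frac{u^2-1}2\,\partial_b^2\varphi(z)+O\bigl(L^3|b|^3(\sqrt{\varphi(z)}+L|b|)\bigr).$$

*Proof.* For (a), differentiate $\sqrt{\varphi+e}$ and let $e\downarrow0$.

For (b), differentiate under the expectation and use $P_\Sigma\sqrt\varphi\le\sqrt{P_\Sigma\varphi}$.

For (c), put $\Sigma_s=(1-s)\Sigma+s\Sigma'$. The derivative of $P_{\Sigma_s}\varphi$ in $s$ is $\frac12\operatorname{tr}\bigl((\Sigma'-\Sigma)\nabla^2P_{\Sigma_s}\varphi\bigr)$. By (b), its absolute value is at most $L^2\|\Sigma-\Sigma'\|\sqrt{P_{\Sigma_s}\varphi}$. Integrate as in (a).

For (d), expand $\varphi(z+sb)$ to second order, first at $s=u$ and then at a standard normal $s$. By (a), the remainder is controlled by

$$|\partial_b^3\varphi(z+sb)|\le L^3|b|^3\bigl(\sqrt{\varphi(z)}+L|b||s|\bigr).\qquad∎$$

**Lemma 3.** *For the DCT and every real function $G$, we have $\sum_j\langle\chi_j^2-1,G\rangle^2\le2\|G\|_2^2$.*

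*Proof.* The function $\chi_j^2-1$ vanishes at $\kappa=0$ and equals $\cos(\pi(2j-1)\kappa/U)$ elsewhere. Replace $G(0)$ by zero and extend $G$ by zeros to $\mathbb Z_{2U}$. Then $U\langle\chi_j^2-1,G\rangle$ is the real part of its unnormalized Fourier coefficient at $2j-1$. Apply Parseval's identity. ∎

**Lemma 4.** *In Step 1 of the proof of Theorem 2, the $u_t$ are orthogonal, with $\|u_t\|_2^2=1-1/n_t$. With all sums over $t\le T$, we have*

$$|b_t|\le|a_t|+\frac C{\sqrt U}\le\frac C{\sqrt d},\qquad\sum|b_t|^2\le C,$$

$$\sum\frac{|b_t|^2}{n_t}\le\frac{C\log d}U,\qquad\sum\frac{|b_t|^2}{\sqrt{n_t}}\le\frac C{\sqrt U},$$

$$\Bigl\|(f_x,f_y)-\sum b_tu_t\Bigr\|_2\le\frac C{\sqrt d},\qquad\Bigl\|\Gamma-\sum b_tb_t^{\mathsf T}\Bigr\|\le\frac C{\sqrt d}.$$

*Proof.* Work with coefficients in the basis $(\chi_j)$. For $s>t$, the coefficients of $u_s$ are supported on $R_{t+1}$ and sum to zero, while those of $u_t$ are constant there. This proves orthogonality. The formula for the norm is a direct computation.

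Put $S_t=a_1+\dots+a_t$. We have $\sum_{t\le dN}|a_t|^2\le2$ and $|a_t|^2\le\min(2/t,2/d)$. For $t\le U/2$, Cauchy–Schwarz gives $|S_t|/(U-t)\le2/\sqrt U$.

The total rounding error is at most $3/d$ and the inputs sum to zero, so $|S_{dN}|\le3\sqrt{N/d}$. For $U/2<t\le T$, we have $U-t\ge N$ and $|S_{dN}-S_t|\le(U-t)|a_t|$. Again $|S_t|/(U-t)\le C/\sqrt U$. This proves the first line.

For the second line, split the sums at $U/2$. Before that point, $n_t\ge U/2$. After it, $|b_t|^2\le C/U$ and $n_t>N$.

Induction on $t$ gives

$$\sum_{s\le t}b_su_s=\sum_{s\le t}a_s\chi_{j_s}-\frac{S_t}{U-t}\sum_{j\in R_{t+1}}\chi_j.$$

At $t=T$, the last term has squared norm at most $C(U-T)/U\le C/d$. The omitted $a_t$ are the $N$ smallest of $dN$ terms, so their squared lengths sum to at most $2/d$. Adding the rounding error proves the approximation of $(f_x,f_y)$.

Finally, $(f_x,f_y)$ has Gram matrix $\Gamma$, and $\sum b_tu_t$ has Gram matrix $\sum(1-1/n_t)b_tb_t^{\mathsf T}$. These differ by at most $C/\sqrt d$. The second line bounds the contribution of the terms $1/n_t$, which proves the last estimate. ∎
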